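# Reinforcement Learning with Resets Is NP-Hard Even When the Policy Class Is Realizable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the running time of policy learning under *hybrid resets*, where the learner can sample states from an exploratory distribution and return to any state it has seen. Under policy completeness, this problem reduces to classification in polynomial time. With no assumption on the policy class, polynomially many samples suffice in Block MDPs [KLS25]. We ask whether polynomial time is possible when the class merely contains an optimal policy, and we show the following.

1. It is impossible unless NP = RP. This holds with two actions, a polynomial number of latent states, and a single action sequence that is optimal from every state. Supervised learning for this class is trivial.
2. For every concept class, realizable policy learning is at least as hard as the refutation form of *agnostic* supervised learning.
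3. Subexponential time is possible. For horizon $H$, we obtain time $\exp(\widetilde O(H^{1/3}))$ in Block MDPs from an oracle for fitting weighted trajectories. We obtain time $\exp(\widetilde O(\sqrt H))$ in general MDPs from an oracle for fitting noise-free labels. Both exponents are optimal up to logarithms under standard complexity assumptions.

Resets therefore remove the statistical need for policy completeness, but realizability cannot take its place in an efficient algorithm.

## 1 Introduction

A long-standing goal in reinforcement learning (RL) is a reduction to supervised learning: if we can fit classifiers from a class $\Pi$, we should be able to find a policy as good as those in $\Pi$. Conservative Policy Iteration [KL02] and Policy Search by Dynamic Programming (PSDP) [BKSN03] achieve this under two assumptions. The first is a reset distribution $\mu$ that covers the state space, which takes care of exploration. The second is *policy completeness*, meaning that $\Pi$ is closed under greedy improvement, which keeps errors from compounding. The natural counterpart of the usual assumption in supervised learning is much weaker. It is *realizability*, meaning that $\Pi$ contains an optimal policy.

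Recent work has examined the statistical role of completeness. Krishnamurthy, Li and Sekhari [KLS25] showed that PSDP amplifies errors exponentially under realizability. Li [Li26] showed that the sample complexity with $\mu$-resets is then $\exp(\Theta(\sqrt H))$, for constant pushforward concentrability. On the other hand, [KLS25] proved that adding a local simulator makes the sample complexity polynomial in Block MDPs, for every policy class. They concluded that completeness is an algorithmic obstacle rather than an information-theoretic one.

Their algorithm searches over all of $\Pi$ inside an estimated MDP, so it does not give a reduction to classification. One might hope that realizability would let us replace this search by a better form of dynamic programming. We show that it does not, and we determine how much time is needed (Table 1).

1. **Realizable policy learning is NP-hard** (Theorem 1). No polynomial-time algorithm obtains more than a small fraction of the optimal value, even for open-loop policies. The algorithm may output any policy and may keep using the simulator while it acts. The result covers policy gradient, policy iteration and tree search alike.
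2. **Realizable RL requires noise-tolerant learning** (Theorem 2). This reduction works for every concept class. For parities, it gives an $\exp(\Omega(\sqrt H))$ lower bound.
3. **Both lower bounds are nearly tight** (Theorems 3 and 4). We also reduce fully agnostic policy learning to classification in polynomial time when the numbers of latent states and actions are fixed (Theorem 5).

| Resource | $\mu$-resets | Hybrid resets |
|---|---|---|
| Samples | $\exp(\widetilde\Theta(\sqrt H))$ [Li26] | $\mathrm{poly}(H)$ [KLS25] |
| Time, with a path oracle | $\exp(\widetilde\Theta(\sqrt H))$ [Li26] | $\exp(\widetilde\Theta(H^{1/3}))$, **Thms. 1, 4** |
| Time, with a consistency oracle | $\exp(\Omega(\sqrt H))$ [Li26] | $\exp(\widetilde\Theta(\sqrt H))$, **Cor. 1, Thm. 3** |

**Table 1.** Worst-case cost of realizable policy learning in Block MDPs with two actions and constant accuracy, when all other parameters are polynomial in $H$. Our lower bounds use the assumptions in Section 2.3. The lower bound of [Li26] is stated for proper deterministic algorithms.

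**Paper Outline.** Section 2 fixes the setting and Section 3 states the results. Section 4 gives the construction behind the lower bounds. Sections 5 and 6 present the algorithms, and Section 7 lists open problems. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Markov Decision Process

An MDP has layers $\mathcal X_1,\dots,\mathcal X_H$, an action set $\mathcal A$ of size $A\ge2$, transitions $P$, and an initial distribution $d_1$. Rewards are nonnegative and sum to at most $1$ along every trajectory. We write $V^\pi,Q^\pi,V^\star,Q^\star$ for the usual value functions. Without an argument, $V^\pi$ and $V^\star$ are values from $d_1$.

A *suffix* is a policy defined on layers $t,\dots,H$, and $\circ$ denotes concatenation. For a suffix $\sigma$ and $x\in\mathcal X_{t-1}$, $Q^\sigma(x,a)$ is the value of playing $a$ and then $\sigma$.

The class $\Pi$ is finite and deterministic. We write $\Pi_h$ and $\Pi_{h:u}$ for its restrictions to layers. It is *realizable* if some $\pi^\star\in\Pi$ is optimal from every state. The *open-loop* class $\Pi_{\mathsf{OL}}$ consists of all fixed action sequences.

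In a *Block MDP*, each layer has at most $S$ latent states, which emit observations with disjoint supports. Rewards and transitions depend only on the latent state and the action. The learner sees only the observations.

### 2.2 Interaction Models and Running Time

Under *hybrid resets* [KLS25], the learner can draw a state from $d_1$ or from a reset distribution $\mu_h$. It can also sample a transition from any state it has seen. A *generative model* allows transitions from unseen states as well. Throughout, $\mu$ has *pushforward concentrability* $C$:
$$d_1\le C\mu_1,\qquad P(\cdot\mid x,a)\le C\mu_{h+1}\quad\text{for all }x\in\mathcal X_h,\ a\in\mathcal A .$$

In the lower bounds, an algorithm is any randomized program that interacts with the environment and plays one evaluation episode from $d_1$. It may query the environment during that episode, and its running time includes the episode. In the upper bounds, the output is an ordinary policy that needs no simulator. There we charge unit cost for an arithmetic operation, an oracle call, or the evaluation of a policy at a state.

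### 2.3 Oracles and Complexity Assumptions

We consider three ways to access $\Pi$, in increasing order of strength.

- A **consistency oracle** receives states $x_i\in\mathcal X_h$ and sets $G_i\subseteq\mathcal A$. It returns $\pi\in\Pi_h$ with $\pi(x_i)\in G_i$ for all $i$, if one exists.
- A **classification oracle** receives state-action pairs with real weights. It returns $\pi\in\Pi_h$ maximizing the total weight of the pairs it agrees with. This is the oracle used by PSDP.
- A **path oracle** does the same for weighted paths $(x_h,a_h,\dots,x_u,a_u)$ over a common interval of layers. This is the type of oracle used in [Li26].

For $\Pi_{\mathsf{OL}}$, all three run in polynomial time, since one can group the paths by their action sequence.

The *randomized exponential time hypothesis* (rETH) says that randomized algorithms for 3SAT need time $2^{\Omega(n)}$ on $n$ variables. By sparsification [IPZ01], the same then holds with $n$ the number of clauses.

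The *subexponential LPN assumption* concerns examples $(z,\langle s,z\rangle\oplus\mathrm{Ber}(1/4))$, where $s$ and each $z$ are uniform in $\mathbb F_2^n$. It says that, for some $\alpha>0$, no algorithm running in time $2^{n^\alpha}$ distinguishes them from uniform examples with constant advantage. The best known algorithm takes time $2^{O(n/\log n)}$ [BKW03].

## 3 Technical Overview of Results

### 3.1 Question 1: Does realizability make policy learning efficient?

Finding the best open-loop policy in a known MDP is NP-hard [PT87]. That result depends on the class being non-realizable, since the difficulty lies in compromising between states that prefer different actions. Under realizability no compromise is needed, and a known tabular MDP is solved by dynamic programming. Hardness reappears when the MDP must be learned from samples.

#### ▸ Result 1: NP-Hardness under Realizability

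**Theorem 1.** *For every $m$ there is a family of Block MDPs with two actions such that:*

- *$H=\Theta(m^3)$, while $S$, $C$ and the bit length of an observation are $\Theta(m)$;*
- *each $\mu_h$ is uniform on $\mathcal X_h$;*
- *$\Pi_{\mathsf{OL}}$ is realizable and $V^\star=1/3$.*

*Suppose an algorithm with hybrid resets and a generative model has expected return at least $1/20$ on every member of these families. If it runs in time $\mathrm{poly}(m)$, then $\mathrm{NP}=\mathrm{RP}$. If it runs in time $\exp(m/\log^{c}m)$, where $c$ is a suitable absolute constant, then rETH is false.*

By Theorem 4 of [KLS25], these instances can be learned from $\mathrm{poly}(m)$ samples. Theorem 1 is therefore a gap between sample complexity and running time. Since all three oracles are efficient for $\Pi_{\mathsf{OL}}$, it also rules out a polynomial-time reduction to any of them.

### 3.2 Question 2: Is it enough to learn the class from clean labels?

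Realizability suggests that we should only need to fit labels that some member of the class gets exactly right. This is easy for classes such as halfspaces and parities, where fitting noisy labels is believed to be hard.

#### ▸ Result 2: Realizable RL Is as Hard as Agnostic Refutation

Let $\mathcal C$ be a class of functions $\mathcal Z\to\{0,1\}$. A *$\gamma$-refuter* for $\mathcal C$ receives i.i.d. examples $(z,b)$ from an unknown distribution and behaves as follows.

- If some $c\in\mathcal C$ has $\Pr[c(z)=b]\ge\frac12+\gamma$, it accepts with probability at least $2/3$.
- If $b$ is a fair coin independent of $z$, it rejects with probability at least $2/3$.

Efficient refutation characterizes efficient agnostic learning [KL18]. Our observations will have a component $z\in\mathcal Z$. Let $\Pi(\mathcal C)$ contain the policies that apply a member of $\mathcal C$ to this component at each layer.

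**Theorem 2.** *Fix $\mathcal C$, $\gamma\in(0,1/2)$, and $m$ larger than an absolute constant. There is a family of Block MDPs with two actions, $H=\Theta(m^2/\gamma^2)$ and $S,C=O(m/\gamma^2)$, in which $\Pi(\mathcal C)$ is realizable and $V^\star\ge1/4$. Suppose an algorithm with hybrid resets has expected return at least $1/20$ on every member, in time $T\le2^m$. Then $\mathcal C$ has a $\gamma$-refuter running in time $\mathrm{poly}(T)$.*

**Corollary 1.** *Assume subexponential LPN. For some $c>0$, realizable policy learning with $n$-bit parities and hybrid resets cannot be solved to accuracy $1/8$ in time $\mathrm{poly}(n,S,C,H)\cdot2^{c\sqrt H}$.*

### 3.3 Question 3: How much time is needed?

#### ▸ Result 3: Matching Algorithms

Each algorithm below uses hybrid resets and succeeds with probability $1-\delta$. Let $p_0$ denote a polynomial in $C$, $\log|\Pi|$, $1/\varepsilon$ and $\log(1/\delta)$.

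**Theorem 3.** *In any MDP with a realizable class and a consistency oracle, an $\varepsilon$-optimal policy can be found in time $p_0\cdot(AH)^{O(\sqrt H)}$.*

**Theorem 4.** *In a Block MDP with a realizable class and a path oracle, an $\varepsilon$-optimal policy can be found in time $p_0\cdot(SAH)^{O(H^{1/3})}$.*

**Theorem 5.** *In a Block MDP with an arbitrary class and a classification oracle, a policy of value at least $\max_{\pi\in\Pi}V^\pi-\varepsilon$ can be found in time $p_0\cdot(SAH/\varepsilon)^{O(SA)}$.*

These results have the following consequences.

- For $\Pi_{\mathsf{OL}}$ with two actions, Theorems 4 and 5 give time $p_0\exp(\widetilde O(\min\{S,H^{1/3}\}))$. In Theorem 1, both $S$ and $H^{1/3}$ are $\Theta(m)$. Under rETH, neither exponent can be improved beyond logarithms.
- Gaussian elimination is a consistency oracle for parities, so Theorem 3 matches Corollary 1.
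- With two actions, $\log|\Pi|$ in Theorem 3 can be replaced by the VC dimension. Linear threshold policies can thus be learned in subexponential time using linear programming.
- The combination locks of [KLS25] and [Li26] have a constant number of latent states per layer. Theorem 5 solves those with bounded pushforward concentrability in polynomial time, so Theorem 1 needs a different construction.

## 4 Main Ideas for Lower Bounds

Both lower bounds use one transformation. It takes a game and a strategy that does well in it, and produces an MDP in which that strategy is *exactly optimal from every state*. The changes depend on the strategy, but a learner cannot detect them until it can already win the game.

**Verifiers.** A *verifier* of length $L$ consists of:

- a finite memory set $W$ with an initial distribution;
- update kernels $\Gamma_t(\cdot\mid w,a,b)$ for $t\in[L]$, with $\Gamma_L$ deterministic;
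- a function $\mathrm{acc}:W\to\{0,1\}$.

It is run with a distribution $D$ on $\mathcal Z\times\{0,1\}$. At step $t$, a fresh example $(z,b)\sim D$ is drawn. The player sees only $z$ and plays $a\in\{0,1\}$, and the memory is updated by $\Gamma_t$. The outcome is $\mathrm{acc}$ of the final memory.

A *reference strategy* is a sequence $\theta=(\theta_t:\mathcal Z\to\{0,1\})_{t\le L}$ that is accepted with probability $p\ge1/2$.

**The Chain.** The MDP runs the verifier in $K$ consecutive blocks, so $H=KL$. Put
$$g_j=\tfrac14\left(\tfrac23\right)^j,\qquad q=\frac{3}{2(1+p)}\le1 .$$
The process has a *mode* in $\Omega=(W\times\{0,1\})\cup\{\bot\}$. The mode $\bot$ is absorbing and earns nothing. In mode $(w,f)$, the bit $f$ records whether the player has been *faithful* to $\theta$ in the current block. A block starts in mode $(w,1)$, with $w$ drawn from the initial distribution.

At step $t$ of block $j$, with example $(z,b)$ and action $a$, set
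$$w'\sim\Gamma_t(\cdot\mid w,a,b),\qquad f'=f\cdot\mathbb 1\{a=\theta_t(z)\}.$$
If $t<L$, the reward is zero and the next mode is $(w',f')$. If $t=L$, the following happens.

1. The player is paid $g_j\,\mathrm{acc}(w')$.
2. The run *qualifies* if $f'=1$ or $\mathrm{acc}(w')=0$.
3. If $j<K$, a qualifying run starts block $j+1$ with probability $q$. In all other cases the mode becomes $\bot$.
4. If $j=K$, a qualifying run receives a *bonus* of $1/2$ with probability $2g_K$.

Since $\sum_jg_j\le1/2$, the total reward is at most $1$. The parameters make qualifying in block $j$ worth exactly $g_j$. The optimal total payoff from the end of block $j$ onward is therefore:

| | Accepted | Rejected |
|---|---|---|
| Faithful | $2g_j$ | $g_j$ |
| Unfaithful | $g_j$ | $g_j$ |

Any gain from deviating is cancelled by the loss of the continuation.

**Observations and Resets.** Fix an integer $B$ and, for each layer, a bijection $\xi_h:\Omega\times\{0,1\}\times[B]\to[2|\Omega|B]$. On arrival in mode $\omega$, draw $(z,b)\sim D$ and a uniform $i\in[B]$. The observation is $z$ together with the *name* $\xi_h(\omega,b,i)$. The reset distribution $\mu_h$ does the same with $\omega$ uniform on $\Omega$. We choose the bijections at random, so that names reveal nothing.

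**Lemma 1.** *The chain is a Block MDP with $S\le4|\Omega|$ and $C\le|\Omega|$. The policy that plays $\theta$ in every block is optimal from every state, and $V^\star=(1+p)/6$.*

**Why Resets Do Not Help.** A learner that resets near the end of a block can see that block's payment. The payment depends only on the verifier, so it reveals nothing new about $\theta$. The strategy $\theta$ affects only whether the *next* block starts. To tell a started block from $\bot$, the learner must be accepted in an entire block from its beginning, or collect the exponentially rare bonus.

We can therefore simulate the environment without knowing $\theta$, by withholding the payment of every block that is entered through $d_1$ or from the preceding block. The simulation is accurate until the learner wins such a block. For Theorem 1, the verifier repeatedly checks the played assignment against a hidden random clause, so winning reveals a nearly satisfying assignment. For Theorem 2, it counts correctly predicted labels, so winning shows that the labels are not random.

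## 5 Warmup: Search and Imitation

The *deficit* of a suffix $\sigma$ starting at layer $t>1$ is
$$\sup_{x\in\mathcal X_{t-1},\,a}\ \big(Q^\star(x,a)-Q^\sigma(x,a)\big).$$
For $t=1$ it is $V^\star-V^\sigma$. The empty suffix has deficit $0$.

Our algorithms extend a suffix backward by a window of $\ell$ layers at a time. They use a *labeler with factor $\kappa\ge1$*. Given a suffix of deficit at most $e$ and samples from the window before it, a labeler estimates $Q^\star$ on those samples to within $\kappa e$.

> **Algorithm 1 (Label and Imitate).** Set $e=\varepsilon(6\kappa\ell)^{-\lceil H/\ell\rceil}$, $t=H+1$ and $\sigma=\varnothing$. While $t>1$:
>
> 1. Let $I=\{\max(1,t-\ell),\dots,t-1\}$. For each $h\in I$, draw a set $Y_h$ of $n$ samples from $\mu_h$.
> 2. Call the labeler to obtain estimates $U(y,a)$ of $Q^\star(y,a)$ on these samples.
> 3. Put $G(y)=\{a:U(y,a)\ge\max_{a'}U(y,a')-2\kappa e\}$. For each $h\in I$, find $\pi_h\in\Pi_h$ with $\pi_h(y)\in G(y)$ for all $y\in Y_h$.
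> 4. Set $\sigma\leftarrow(\pi_h)_{h\in I}\circ\sigma$, $t\leftarrow\min I$ and $e\leftarrow6\kappa\ell e$.
>
> Return $\sigma$.

**Lemma 2.** *Let $\Pi$ be realizable and $n\ge(C/e)\log(|\Pi|H/\delta')$. Outside an event of probability $\delta'$, the following holds. If $\sigma$ has deficit at most $e$ and the labeler is accurate, then step 3 is feasible and the new suffix has deficit at most $6\kappa\ell e$.*

The error is amplified once per window, as in BlockPSDP [Li26]. The running time depends on how long a window we can label.

The simplest labeler searches to the end of the window and evaluates the leaves by running $\sigma$. Plain nested sampling costs $e^{-\Omega(\ell)}$, which is exponential in $H$ at our value of $e$. Multilevel Monte Carlo separates the dependence on accuracy from the dependence on depth.

**Lemma 3.** *In any MDP there is a labeler with $\kappa=2$ whose time per state, for failure probability $\delta'$, is*
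$$He^{-2}\log(A/\delta')\cdot\big(A\,(\ell+\log(1/e))\big)^{O(\ell)}.$$

Taking $\ell=\lceil\sqrt H\rceil$ gives Theorem 3.

## 6 Main Algorithm: Longer Windows from Short Searches

To prove Theorem 4, we label a window of length $k^2$ at a cost exponential only in $k$. Following [KLS25], we identify an observation by the values of test policies started from it, and then plan over the sampled observations. Their tests come from a global optimization. We build ours from searches of depth $k$.

**Tests and Signatures.** A *test family* at layer $h$ has the form $\mathcal T_h=\Pi_{h+1:u}\circ\Sigma$. Here $h\le u\le h+k$, and $\Sigma$ is an explicit list of suffixes starting at layer $u+1$. The *signature* of $x\in\mathcal X_h$ is a vector of estimates $\widehat Q^\rho(x,a)$ for $\rho\in\mathcal T_h$ and $a\in\mathcal A$. We store it implicitly, as a set of importance-weighted rollouts.

**Pruning.** We start at the last layer of the window with $\Sigma=\{\sigma\}$ and move backward. Every $k$ layers, we replace $\Sigma$ by a barycentric spanner of the current family. The spanner has at most $SA+1$ members, because $Q$-functions depend only on the latent state and the action.

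Pruning may discard every good policy. However, the $Q$-function of "follow $\pi^\star$, then $\sigma$" stays close to an affine combination of the surviving tests. There are at most $k$ prunings, so the coefficients are at most $(SA)^{O(k)}$. Observations with sufficiently close signatures therefore have close optimal values.

**Planning.** We map each sampled successor to the member of $Y_{h+1}$ with the nearest signature and run value iteration. Errors in this step add up rather than multiply.

**Lemma 4.** *In a Block MDP with a realizable class and a path oracle, there is a labeler for windows of length at most $k^2$ with $\kappa=5k^2$. Its running time and the sample size $n$ it requires are at most*
$$(SA)^{O(k)}\,\mathrm{poly}\big(H,C,\log|\Pi|,1/e,\log(1/\delta')\big).$$

There are $\lceil H/k^2\rceil$ windows, and $k=\lceil H^{1/3}\rceil$ gives Theorem 4.

For Theorem 5, we keep enough tests to approximate the entire convex hull of the family. The coefficients then never grow, so neither windows nor realizability are needed.

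## 7 Discussion

Hybrid resets make error amplification harmless for sample complexity. Our results show that it remains an obstacle for running time, for every algorithm. We leave the following questions open.

- *The classification oracle.* With only PSDP's oracle, our bounds place the exponent between $H^{1/3}$ and $H^{1/2}$. Which is correct?
- *Constant coverage.* In Theorem 1, $C$ grows with the instance. Does NP-hardness hold with constant $C$ for some class with an efficient classification oracle?
- *Intermediate conditions.* The hard instances have action gaps at many scales. What is the weakest natural condition between realizability and completeness that allows polynomial time?

## Appendix A: Additional Related Works

**Computational Lower Bounds.** Kane et al. [KLLM22] prove NP-hardness for RL with linear optimal values. We borrow their approach of simulating the environment until the learner exposes a witness. In their instances, and in the cryptographic separations of [GMR24, RF25], the hard task is exploration. In ours, the reset distribution covers every state. For *value* classes, [MFR24] give oracle-efficient algorithms with resets under pushforward coverability.

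**Ingredients of the Construction.** Repeatedly testing an assignment against a hidden random clause is classical [PT87, Con93, BRS96]. Geometrically shrinking rewards appear in [WAS21]. The closest construction is that of [Li26], which chains locks at shrinking scales and compensates deviations so that the secret sequence stays optimal. Our qualification rule applies to an arbitrary verifier and withstands a local simulator.

**Ingredients of the Algorithms.** Training a classifier on labels from rollouts or search goes back at least to [LP03]; see also [ATB17]. Lemma 3 uses the multilevel method [Gil08] for nested expectations [SW23, BJKK23]. We prove it here to make the dependence on depth explicit. Barycentric spanners are due to [AK08] and were used with conditional queries in [LM25].

## Appendix B: Proof of Lower Bounds

### B.1 Proof of Lemma 1

Take the latent state to be $(\omega,b,\theta_t(z))$. It is a function of the observation, and it determines the laws of the reward and the next mode. Given the latent state, the observation is independent of the past. So the chain is a Block MDP with $S\le4|\Omega|$.

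The distributions $d_1$, $P(\cdot\mid x,a)$ and $\mu_h$ all generate the observation from the mode in the same way. Since $\mu_h$ gives each mode probability $1/|\Omega|$, we have $C\le|\Omega|$.

We show by backward induction that qualifying in block $j$ has optimal continuation value $g_j$. For $j=K$, this is the mean of the bonus. Assume it for $j$. From any state of block $j$ with mode other than $\bot$, the payoff under optimal play after the block is
$$g_j\big(\mathrm{acc}(w')+\mathbb 1\{\text{qualifies}\}\big)=g_j\big(1+f'\,\mathrm{acc}(w')\big),$$
where $(w',f')$ are the values at the end of the block.

Hence $Q^\star(x,a)=g_j$ if $f=0$ or $a\ne\theta_t(z)$, and $Q^\star(x,a)\ge g_j$ otherwise. So $\theta_t(z)$ is an optimal action at every such state. It is trivially optimal in mode $\bot$.

The start of block $j$ therefore has value $(1+p)g_j$. Qualifying in block $j-1$ is worth $q(1+p)g_j=\frac32g_j=g_{j-1}$, which completes the induction. Finally, $V^\star=(1+p)g_1=(1+p)/6$. ∎

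### B.2 The Blind Simulation

The *blind simulation* answers the algorithm's queries without using $\theta$ or $p$. It maintains a forest of nodes. Each new node receives a fresh example $(z,b)$, a uniformly random unused name in its layer, and a memory in $W\cup\{\bot\}$. The algorithm sees $z$ and the name. Nodes are *open* or *sealed*.

- A draw from $\mu_h$ creates an open node. Its memory is that of a uniformly random mode.
- A draw from $d_1$, or a transition from one block to the next, creates a sealed node. Its memory is drawn from the verifier's initial distribution.
- A transition inside a block creates a child of the same type as its parent. The memory is updated by $\Gamma_t$, and $\bot$ stays $\bot$.
- At the last step of block $j$, compute $w'$, with the convention $\mathrm{acc}(\bot)=0$. An open node pays $g_j\,\mathrm{acc}(w')$. A sealed node pays $0$, and if $\mathrm{acc}(w')=1$ it raises an *alarm*, which the algorithm does not see.
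- The bonus is never paid.

When $\mathcal Z$ is a single point and $b$ is a fair coin, we also allow generative queries. A query at an unused name first creates an open node with that name, as for a draw from $\mu_h$.

We stop the algorithm after $T$ steps, so at most $N=2T$ nodes are created. The algorithm's *view* consists of its own coins and the answers it receives. By construction:

> $(\ast)$ The memories and labels $b$ of sealed nodes are never used in producing the view.

**Lemma 5.** *Let the bijections $\xi_h$ be independent and uniform. For any algorithm running in time $T$, with $N\le B$, the expected return in the chain is at most*
$$\Pr[\text{alarm in the blind simulation}]+2Ng_K+N^2/B .$$

*Proof.* Sample the bijections lazily. Each time the chain emits an observation, it draws a triple $(\omega,b,i)$ with $i$ uniform. This triple already has a name with probability at most $N/B$. Otherwise it receives a uniformly random unused name.

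A generative query at an unused name receives a uniformly random unassigned triple. This is within total variation $N/B$ of a uniformly random triple.

Up to total variation $N^2/B$, we may therefore replace the chain by an *ideal* process. It has the same modes and rewards, but every emission creates a new node with a uniformly random unused name, and every newly queried name receives a uniform $(\omega,b)$.

Couple the ideal process with the blind simulation by sharing the algorithm's coins, the names, the examples, the reset modes and the verifier's coins. While the two views agree, each open node has the same memory in both processes. Each sealed node has, in the ideal process, either the same memory or mode $\bot$. So the rewards, and hence the views, agree until an alarm is raised or the ideal process pays a bonus.

Every node of the evaluation episode is sealed. Its return is thus zero unless one of these two events occurs. A bonus is paid with probability at most $2Ng_K$, and the return is at most $1$. ∎

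In both applications we take $K=3m$, $B=8^m$ and $T\le2^m$. The last two terms in Lemma 5 are then $o(1)$. An algorithm with expected return at least $1/20$ for every choice of the bijections therefore satisfies
$$\Pr[\text{alarm}]\ge\tfrac1{20}-o(1).\tag{1}$$

### B.3 Proof of Theorem 1

We use the quasilinear PCP theorem [Din07]. There is a constant $\gamma>0$ and a polynomial-time map from 3CNF formulas with $m_0$ clauses to 3CNF formulas with $m=m_0\,\mathrm{polylog}(m_0)$ clauses. Satisfiable formulas map to satisfiable formulas. Unsatisfiable formulas map to formulas with no *good* assignment, where an assignment is good if it satisfies more than a $1-\gamma$ fraction of the clauses.

Let $\varphi$ be the resulting formula, padded to have $n=3m$ variables.

**The verifier.** Let $\mathcal Z$ be a single point, and let $b$ be a fair coin that the verifier ignores. The verifier runs $R=\lceil m/\gamma\rceil$ rounds of $n$ steps each. In every round, it reads the $i$-th action as the value of variable $i$.

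Its memory is either $\mathsf{fail}$, or a clause together with a bit recording whether that clause has been satisfied in the current round. Each round begins with a fresh uniform clause. If a round ends with its clause unsatisfied, the memory becomes $\mathsf{fail}$ permanently. The verifier accepts unless it ends in $\mathsf{fail}$.

A fixed sequence of $R$ assignments is accepted with probability equal to the product of the fractions of clauses they satisfy.

**The family.** If $\varphi$ is satisfiable, let $\theta$ repeat a satisfying assignment $R$ times. Then $p=1$. The family consists of these chains, over all $\varphi$, $\theta$ and $(\xi_h)$. We have $|\Omega|=4m+3$ and $H=KRn=\Theta(m^3)$, and $\mu_h$ is uniform on the names. Lemma 1 gives the remaining properties.

**The reduction.** Run the algorithm in the blind simulation, which requires only $\varphi$. Inspect every assignment played during a complete round along a path in the forest. Answer "satisfiable" if one of them is good. This takes time $\mathrm{poly}(T,m)$ and never errs on an unsatisfiable formula.

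Suppose $\varphi$ is satisfiable. The view determines the forest and the actions on its edges. Condition on a view in which no inspected assignment is good. By $(\ast)$, the clauses drawn at sealed nodes are still independent and uniform. Each sealed path through a full block is therefore accepted with probability at most $(1-\gamma)^R\le e^{-m}$. There are at most $N$ such paths. By (1),
$$\Pr[\text{a good assignment is found}]\ \ge\ \Pr[\text{alarm}]-Ne^{-m}\ \ge\ \tfrac1{20}-o(1).$$

A constant number of repetitions decides 3SAT with one-sided error. If $T=\mathrm{poly}(m)$, this gives $\mathrm{NP}=\mathrm{RP}$. If $T=\exp(m/\log^cm)$ and $c$ exceeds the exponent of the polylogarithm in the PCP theorem, the total time is $2^{o(m_0)}$. This contradicts rETH. ∎

### B.4 Proof of Theorem 2 and Corollary 1

Let $L=\lceil2m/\gamma^2\rceil$. The verifier counts the steps at which $a=b$, and accepts if the count is at least $(1+\gamma)L/2$.

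Suppose $c\in\mathcal C$ has accuracy at least $\frac12+\gamma$ under $D$, and let $\theta_t=c$ for all $t$. Hoeffding's inequality gives $p\ge1-e^{-\gamma^2L/2}\ge1-e^{-m}\ge1/2$. The family consists of these chains, over all $D$, $c$ and $(\xi_h)$. Lemma 1 gives the stated parameters.

The refuter runs the blind simulation $100$ times on its input examples, and accepts if any run raises an alarm.

If a suitable $c$ exists, (1) shows that each run raises an alarm with probability at least $1/25$. The refuter then accepts with probability at least $2/3$.

If the labels are independent fair coins, then by $(\ast)$ the labels of sealed nodes remain so conditionally on the view. By Hoeffding's inequality, each sealed path through a block is accepted with probability at most $e^{-m}$. The refuter accepts with probability at most $100Ne^{-m}=o(1)$. This proves Theorem 2.

For Corollary 1, take $\gamma=1/4$ and parities on $n=\lceil m^{2/\alpha}\rceil$ bits. Then $H=\Theta(m^2)$. An algorithm that is $1/8$-optimal with probability at least $1/2$ has expected return at least $1/16$. For small $c$ and large $m$, the stated running time is at most $2^m$. Theorem 2 then gives an LPN distinguisher running in time $2^{O(m)}<2^{n^\alpha}$. ∎

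## Appendix C: Proof for the Warmup Algorithm

In Appendices C and D, $\delta'$ is the failure probability allowed for one estimate. We take it to be $\delta$ divided by an upper bound on the number of estimates. This affects only logarithmic factors.

### C.1 Proof of Lemma 2

Let $\Delta(x,a)=V^\star(x)-Q^\star(x,a)$. If the labeler is accurate, then $\pi^\star(y)\in G(y)$, so step 3 is feasible. Moreover, every $a\in G(y)$ has $\Delta(y,a)\le4\kappa e$.

For $\pi\in\Pi_h$, let $E_\pi=\{x\in\mathcal X_h:\Delta(x,\pi(x))>4\kappa e\}$. If $\mu_h(E_\pi)>e/C$, then $Y_h$ misses $E_\pi$ with probability at most $\exp(-ne/C)$. By a union bound, with probability $1-\delta'$ every selected $\pi_h$ has $\mu_h(E_{\pi_h})\le e/C$.

Run the new suffix from any state-action pair just before the window, or from $d_1$ if the window begins at layer $1$. For each $h\in I$, the law of $x_h$ is at most $C\mu_h$. Hence $\mathbb E\,\Delta(x_h,a_h)\le4\kappa e+e$. By telescoping, the loss against the optimal value is
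$$\sum_{h\in I}\mathbb E\,\Delta(x_h,a_h)+\mathbb E\big[(Q^\star-Q^\sigma)(x_{t-1},a_{t-1})\big]\le\ell(4\kappa+1)e+e\le6\kappa\ell e.\qquad∎$$

With two actions, $E_\pi$ is the intersection of $\{\pi\ne\pi^\star\}$ with a fixed set. The $\epsilon$-net theorem can then replace the union bound, so the VC dimension can replace $\log|\Pi|$.

### C.2 Proof of Lemma 3

For $x\in\mathcal X_{t-r}$, let $V_r(x)$ and $Q_r(x,a)$ be the optimal values when $\sigma$ takes over at layer $t$. Thus $V_0=V^\sigma$. Following $\pi^\star$ until layer $t$ shows that $Q^\star-e\le Q_r\le Q^\star$ for $r\ge1$. It suffices to estimate $Q_r$ to within $e$.

For integers $s\ge0$, we construct estimators $Z_r^s(x)\in[0,1]$ of $V_r(x)$ with mean squared error at most $4^{-s}$. Let $Z_0^s$ be the average of $4^s$ rollouts of $\sigma$.

For $r\ge1$, let $s_0$ be the least integer with $4^{s_0}\ge2A$, and put $s'=s+s_0$. Fix an action $a$. A *sample at level $j$* draws a reward $R$ and a successor $x'$ from $(x,a)$ and returns
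$$R+Z_{r-1}^0(x')\quad\text{if }j=0,\qquad\qquad Z_{r-1}^j(x')-Z_{r-1}^{j-1}(x')\quad\text{if }1\le j\le s'.$$
Its variance is at most $9\cdot4^{-j}$. Average $9(s'+1)4^{s'-j}$ independent samples at each level $j$, and add the averages.

The sum has variance at most $4^{-s'}$. Its mean telescopes to $\mathbb E[R+Z_{r-1}^{s'}(x')]$, so its bias is at most $2^{-s'}$. It therefore estimates $Q_r(x,a)$ with mean squared error at most $2\cdot4^{-s'}\le4^{-s}/A$. Let $Z_r^s(x)$ be the maximum of these estimates over $a$, clipped to $[0,1]$. Its mean squared error is at most $4^{-s}$.

Suppose that $Z_{r-1}^j$ costs at most $F\cdot4^j$ for all $j\le s'$, where $F\ge1$. Since $4^{s_0}\le8A$, the cost of $Z_r^s$ is $O(A^2(s'+1)^2)\cdot F\cdot4^s$. No level in the recursion exceeds $s+\ell s_0$, and a rollout costs $O(H)$. The total cost is thus at most
$$H\,4^s\cdot\big(O(A^2(s+\ell s_0+1)^2)\big)^{\ell}.$$

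Take $s=\lceil\log_2(2/e)\rceil$. By Markov's inequality, each estimate of $Q_r(x,a)$ is within $e$ with probability at least $3/4$. The median of $O(\log(A/\delta'))$ repetitions gives the required confidence. ∎

### C.3 Proof of Theorem 3

Run Algorithm 1 with $\kappa=2$ and $\ell=\lceil\sqrt H\rceil$. By Lemma 2 and induction, the final deficit is at most $\varepsilon$.

Throughout the run, $1/e\le\varepsilon^{-1}(2H)^{O(\sqrt H)}$. The inequality $u^r\le r!\exp(u)$ gives $(\log(1/\varepsilon))^{O(\ell)}\le(2\ell)^{O(\ell)}/\varepsilon$. Substituting these bounds into Lemma 3 gives the stated time. ∎

## Appendix D: Proof of Main Upper Bounds

### D.1 Preliminaries

Fix a tolerance $\tau\in(0,1)$. In a Block MDP, $Q^\rho(x,a)$ depends on $x$ only through its latent state, for every suffix $\rho$.

**Represented observations.** Call $x\in\mathcal X_h$ *represented* if its latent state occurs in $Y_h$. Take $n\ge(CS/\tau)\log(SH/\delta')$. With probability $1-\delta'$, every latent state of $\mu_h$-mass at least $\tau/(CS)$ occurs in $Y_h$. Then any transition, and any draw from $d_1$, is unrepresented with probability at most $\tau$.

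**Computing signatures.** Let $\mathcal T_h=\Pi_{h+1:u}\circ\Sigma$ and $x\in\mathcal X_h$. For each $a\in\mathcal A$ and $\sigma'\in\Sigma$, collect $n'$ rollouts from $x$. Each plays $a$, then uniform actions through layer $u$, and then $\sigma'$. Define
$$\widehat Q^{\pi\circ\sigma'}(x,a)=\frac{A^{u-h}}{n'}\sum_{\text{rollouts}}(\text{return})\cdot\mathbb 1\{\text{the rollout follows }\pi\text{ on layers }h+1,\dots,u\}.$$
By Hoeffding's inequality, $n'=O(A^{2k}\tau^{-2}\log(|\Pi||\Sigma|A/\delta'))$ makes every entry $\tau$-accurate. We assume this holds for all signatures computed.

For fixed $\sigma'$, a linear combination of entries $\widehat Q^{\pi\circ\sigma'}(x_i,a_i)$ is a weighted count of paths that $\pi$ follows. It can therefore be maximized over $\mathcal T_h$ with $|\Sigma|$ calls to the path oracle. In particular, $2A|\Sigma|$ calls give the sup-norm distance between two signatures.

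**Centers.** Choose a maximal subset $Y_h'\subseteq Y_h$ whose signatures are pairwise more than $2\tau$ apart. Observations with the same latent state have signatures within $2\tau$, so $|Y_h'|\le S$. Define
$$v(\rho)=\big(\widehat Q^\rho(y,a)\big)_{y\in Y_h',\,a\in\mathcal A}.$$
By maximality, every represented $x$ has a center $y\in Y'_h$ with
$$|Q^\rho(x,a)-\widehat Q^\rho(y,a)|\le3\tau\qquad\text{for all }\rho\in\mathcal T_h,\ a\in\mathcal A.\tag{2}$$

**Extension.** Say that coefficients $c$ *describe* a suffix $\rho^\star$ at layer $h$ with error $\eta$ if $\sum_\rho c_\rho=1$ and
$$\Big|Q^{\rho^\star}(x,a)-\sum_\rho c_\rho Q^\rho(x,a)\Big|\le\eta$$
for all represented $x\in\mathcal X_h$ and all $a$.

**Lemma 6.** *Suppose $c$ describes $\rho^\star$ at layer $h$ with error $\eta$, and let $\pi_h\in\Pi_h$. Then the same coefficients on the tests $\pi_h\circ\rho$ describe $\pi_h\circ\rho^\star$ at layer $h-1$ with error $\eta+\tau(1+\|c\|_1)$.*

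*Proof.* We have $Q^{\pi_h\circ\rho}(x,a)=\mathbb E[R+Q^\rho(x',\pi_h(x'))]$. The reward cancels in the difference because the coefficients sum to $1$. A represented $x'$ contributes at most $\eta$. An unrepresented $x'$ contributes at most $1+\|c\|_1$, and occurs with probability at most $\tau$. ∎

### D.2 Proof of Lemma 4 and Theorem 4

We use the following result of [AK08]. Given a linear optimization oracle for a finite subset of $\mathbb R^d$, $\mathrm{poly}(d)$ calls find at most $d$ of its elements such that every element is a combination of them with coefficients in $[-2,2]$. If the set is not full-dimensional, we first find its span by repeatedly optimizing along directions orthogonal to the elements found so far.

Put $\beta=2(SA+1)$ and $\tau=e/(20k^2\beta^{k+1})$.

**Building the tests.** Start at $h=t-1$ with $u=h$ and $\Sigma=\{\sigma\}$. Decrease $h$ through the window, with $\mathcal T_h=\Pi_{h+1:u}\circ\Sigma$. Whenever $u-h=k$, prune before moving to the next layer: compute a spanner of $\{(1,v(\rho)):\rho\in\mathcal T_h\}$, let $\Sigma$ be the selected tests, and set $u=h$.

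Let $\rho^\star_h=\pi^\star_{h+1:t-1}\circ\sigma$.

**Claim.** *At every layer $h$ of the window, some coefficients $c$ on $\mathcal T_h$ with $\|c\|_1\le\beta^k$ describe $\rho_h^\star$ with error $8k^2\beta^{k+1}\tau$.*

At $h=t-1$, the coefficient $1$ on $\sigma$ is exact. We keep the coefficients supported on $\pi^\star_{h+1:u}\circ\Sigma$, which lies in $\mathcal T_h$ by realizability. Moving down one layer preserves $\|c\|_1$. By Lemma 6, it adds at most $2\|c\|_1\tau$ to the error.

At a pruning, each $(1,v(\rho))$ is a combination of the selected vectors with coefficients of $\ell_1$-norm at most $\beta$. The first coordinate forces these coefficients to sum to $1$. By (2), they describe $\rho$ with error $3\tau(1+\beta)\le6\beta\tau$. Substituting them into $c$ multiplies $\|c\|_1$ by at most $\beta$ and adds at most $6\beta\|c\|_1\tau$ to the error.

There are at most $k$ prunings and $k^2$ layers. So $\|c\|_1\le\beta^k$, and the total error is at most $2k^2\beta^k\tau+6k\beta^{k+1}\tau$. This proves the claim.

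**Decoding.** For $x\in\mathcal X_h$, let $\mathrm{dec}(x)$ be the member of $Y_h$ with the nearest signature. If $x$ is represented, that distance is at most $2\tau$. The true test values of $x$ and $\mathrm{dec}(x)$ then differ by at most $4\tau$. By the claim,
$$|Q^{\rho_h^\star}(x,a)-Q^{\rho_h^\star}(\mathrm{dec}(x),a)|\le16k^2\beta^{k+1}\tau+4\beta^k\tau\le e .$$
Since $\sigma$ has deficit at most $e$, we also have $0\le Q^\star-Q^{\rho_h^\star}\le e$. Hence
$$|V^\star(x)-V^\star(\mathrm{dec}(x))|\le2e\qquad\text{for every represented }x.\tag{3}$$

**Value iteration.** All values $U$ are clipped to $[0,1]$. At layer $t-1$, set $U(y,a)=\widehat Q^\sigma(y,a)$. This is within $e+\tau\le2e$ of $Q^\star(y,a)$.

At an earlier layer, draw $O(e^{-2}\log(1/\delta'))$ transitions $(R,x')$ from each $(y,a)\in Y_h\times\mathcal A$. Let $U(y,a)$ be the average of $R+\max_{a'}U(\mathrm{dec}(x'),a')$.

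By Hoeffding's inequality, the average of $R+V^\star(x')$ is within $e$ of $Q^\star(y,a)$. Likewise, at most a $\tau+e\le2e$ fraction of the successors are unrepresented. Together with (3), this shows that the largest error of $U$ grows by at most $5e$ per layer. So $\kappa=5k^2$ suffices.

All sample sizes and numbers of oracle calls are polynomial in $A^k$, $S$, $H$, $C$, $\log|\Pi|$, $1/\tau$ and $\log(1/\delta')$. This proves Lemma 4.

For Theorem 4, run Algorithm 1 with $k=\lceil H^{1/3}\rceil$ and $\ell=k^2$. The path oracle implements step 3, using paths of length one with weight $1$ on each allowed action. There are at most $k$ windows, so $1/e\le\varepsilon^{-1}(30k^4)^k$. Lemmas 2 and 4 complete the proof. ∎

### D.3 Proof of Theorem 5

Let $\tau=\varepsilon/(14H)$, and draw the sets $Y_h$ as in Section D.1. Add a layer $0$ with a single state, zero reward and transition $d_1$.

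Let $\Sigma$ initially contain only the empty suffix. For $h=H-1,\dots,0$, put $\mathcal T_h=\Pi_{h+1}\circ\Sigma$. All paths have length one, so the classification oracle suffices.

If $h\ge1$, prune as follows. Take a grid of mesh at most $\tau/(SA)$ in $[-1,1]^{Y_h'\times\mathcal A}$. For each grid point $w$, find a maximizer of $\langle w,v(\rho)\rangle$ over $\mathcal T_h$. Let the new $\Sigma$ consist of these maximizers. Then $|\Sigma|\le(SAH/\varepsilon)^{O(SA)}$.

Every $w$ with $\|w\|_1\le1$ is within $\tau$ of a grid point in $\ell_1$-norm, and $\|v(\rho)\|_\infty\le2$. Therefore
$$\max_{\rho\in\mathcal T_h}\langle w,v(\rho)\rangle\le\max_{\rho\in\Sigma}\langle w,v(\rho)\rangle+4\tau .$$
By the minimax theorem, each $v(\rho)$ is within $4\tau$ in sup-norm of the convex hull of $v(\Sigma)$. By (2), each $\rho\in\mathcal T_h$ is then described with error $10\tau$ by a convex combination of the tests in $\Sigma$.

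Fix $\pi\in\Pi$. Alternate this fact with Lemma 6, starting from layer $H$. The coefficients remain convex, and each layer adds at most $12\tau$ to the error. So $V^\pi$ is within $12H\tau$ of a convex combination of values of policies in $\mathcal T_0$.

Return the member of $\mathcal T_0$ with the largest estimated value. Its true value is at least $V^\pi-(12H+2)\tau\ge V^\pi-\varepsilon$. The running time is polynomial in the grid size, $C$, $\log|\Pi|$ and $\log(1/\delta)$. ∎
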